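# Exact State Recovery in Generic Nonlinear Networked Systems with Stochastic Inputs: Minimum Cuts and Sensor Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a discrete-time nonlinear network of scalar states driven by unmeasured noise at some of its nodes, we study what perfect sensors at a subset of the nodes reveal. The initial state and the noise are assumed to have densities, and the nodes without inputs to have self-loops. For almost every polynomial perturbation of the edge functions of sufficiently high degree, we show that the measurements carry exactly the same information as the states on one cut: the minimum cut of the time-expanded graph nearest to the sensors. Next, we give a necessary and sufficient graph condition for generic, almost sure recovery of the whole trajectory with bounded lag. Under this condition the optimal nonlinear filter has finite memory, and the lag is a difference of two shortest disjoint-path lengths. The condition and the lag are also valid for almost every quadratic network, and for almost every polynomial network of any prime-power degree. Finally, we find a cheapest placement satisfying the condition in polynomial time for any number of inputs, and give algorithms for the minimum-lag placement, attack and resilient placement problems when the number of inputs is fixed.

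## I. Introduction

Sensor placement in a large network is most useful when it can be decided from the graph alone, since the graph is usually better known than the dynamics. For linear systems, minimizing the Kalman filter error admits no constant-factor approximation unless P = NP [2]. Ye, Roy and Sundaram [1] therefore considered linear networks with one stochastic input and perfect sensors. They expressed the filtering error through the distance from the input to the nearest sensor, and used this distance to place sensors, attack them and make them resilient.

The epidemic, social and chemical processes that motivate [1] are typically nonlinear and may have many inputs. In this paper, we ask whether the graph still decides what the sensors reveal in that setting. Linearization does not answer this question. A nonlinear node can map two different values to the same output, so a trajectory can be locally identifiable and still be ambiguous. Moreover, new unknown inputs arrive at every time step. We show that, for generic dynamics, global recovery nevertheless has an exact graph-theoretic description.

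### Contributions

All results assume scalar nodes, self-loops at the nodes without inputs, and an initial state and inputs with densities. Sensors are perfect except in Section VI.

First, over a horizon $K$ and for almost every edge perturbation of degree $d\ge 2K+1$, we prove that the measurements are equivalent to the states on the nearest minimum cut (Theorem 1).

Second, we characterize the placements that generically recover the whole trajectory with bounded lag, and we compute the lag (Theorem 2). This holds for any $C^1$ network on $n$ nodes under perturbations of degree $d\ge 2n+1$. It also holds within the polynomial networks of any prime-power degree, including quadratic networks of any size. The quadratic case is the hardest part of the paper, because the same few coefficients are reused at every time step. As a consequence, the optimal filter has finite memory, and we obtain a nonlinear counterpart of the distance formula of [1] (Corollary 1).

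Third, we show that a greedy algorithm finds a cheapest such placement. For a fixed number of inputs, we solve the placement and attack problems for the lag exactly, and the resilient problem with a logarithmic increase of the budget (Theorems 3–4). We also show that recovery is stable under small sensor noise (Theorem 5).

### Related work

For structured linear systems, disjoint paths and their lengths give the generic rank and the infinite zero orders [3]. Graph criteria for nonlinear observability and invertibility appear in [4]–[6]. These rest on rank conditions, which do not exclude a second, distant solution. Here, we characterize global uniqueness, which requires one more disjoint path. The observable functions of a given rational model can be computed symbolically [13], whereas we seek an answer in terms of the graph.

Delay embedding theorems are global [7], [8], and they have versions for noise-driven systems [10], [11]. The closest to our first result is the almost sure theorem of [9]. It concerns a deterministic map and perturbs the observation function by a polynomial in all the state variables, of degree growing with the number of delays. We borrow the combination of interpolation and Fubini's theorem from [8], [9]. Here, the sensors are fixed coordinates, the inputs are unknown, and only existing edges are perturbed. Generic observation of networks without noise was studied in [12].

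Our combinatorial tools are classical. They are the Dulmage–Mendelsohn decomposition [14], also used to place sensors for fault diagnosis [15], and the repetition of a static flow over time [16]. The idea of specializing difference equations to the Frobenius map appears in the work of Hrushovski [17], although we use none of its results.

### Notation and terminology

We write $x_Y$ for the entries of $x$ indexed by $Y$, and $x[s{:}t]$ for $(x[s],\dots,x[t])$. A random variable *determines* another if the latter is almost surely (a.s.) a Borel function of it. "Almost every" (a.e.) refers to Lebesgue measure.

We use the following standard facts. A $C^1$ map between spaces of equal dimension sends null sets to null sets. The $C^1$ image of a manifold in a space of higher dimension is null. If a $C^1$ map has surjective differential a.e., then preimages of null sets are null. The exceptional sets to which we apply Fubini's theorem are σ-compact, hence measurable. For the theorems of Hall and Menger and for minimum-cost matchings, see [18].

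## II. Problem Formulation

Consider a directed graph $\mathcal G$ on the nodes $1,\dots,n$, and let $N_i$ be the set of in-neighbors of $i$. Let $\mathcal I$ be the set of $r\ge1$ input nodes, and let $\mathcal J$ be the set of the other nodes. The system is

$$
x_i[k+1]=\begin{cases}f_i(x_{N_i}[k])+w_i[k], & i\in\mathcal I,\\ F_i(x_{N_i}[k]), & i\in\mathcal J,\end{cases}
\qquad F_i(x)=f_i(x)+\sum_{j\in N_i}g_{ij}(x_j). \tag{1}
$$

The $f_i$ are arbitrary fixed $C^1$ functions. Each $g_{ij}$ is a univariate polynomial of degree at most $d$, and $\theta$ collects all their coefficients. Thus $\theta$ plays the role of the free edge weights of a structured linear system.

**Assumption 1.** Every node in $\mathcal J$ has a self-loop.

**Assumption 2.** The vectors $x[0],w[0],w[1],\dots$ are independent and have densities. The $w[k]$ are identically distributed.

A placement is a set $S$ of nodes, with complement $\bar S$ and measurements $y[k]=x_S[k]$. The noise masks the edges that enter input nodes, so *paths are never allowed to use these edges*.

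**Definition 1.** For a set $D$ of nodes, let $\Gamma(D)=\{i\in\mathcal J:N_i\cap D\ne\emptyset\}$. The placement $S$ is *admissible* if

$$|\Gamma(D)|\ge|D|+1\quad\text{for every nonempty }D\subseteq\bar S. \tag{2}$$

**Definition 2.** A *linking* consists of node-disjoint paths, possibly of length zero, from all the inputs to $S$. Let $L(S)$ be the least total length of a linking, or $\infty$ if there is none. Let $L_j(S)$ be the same quantity after adding a twin of node $j$. The twin is a new input with the same out-neighbors as $j$, and it has a sensor if $j$ does. When $L(S)<\infty$, define

$$\lambda_j(S)=L_j(S)-L(S).$$

The *lag* is $\Lambda(S)=\max_{i\in\mathcal I}\lambda_i(S)$ if $S$ is admissible, and $\Lambda(S)=\infty$ otherwise.

Note that $\lambda_j=0$ for $j\in S$, and that every finite $\lambda_j$ lies in $\{0,\dots,n\}$. Theorem 2 will show that $\Lambda(S)$ is the least $m$ such that, generically and for large $k$, $y[0{:}k]$ determines $x[0{:}k-m]$. We use it as the objective in the three problems of [1]. Let $h_i$ and $\omega_i$ be the costs of placing and of removing a sensor at node $i$, with budgets $H$ and $\Omega$, all nonnegative integers.

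**Problem 1 (Placement).** Minimize $\Lambda(S)$ subject to $h(S)\le H$.

**Problem 2 (Attack).** Given $S$, maximize $\Lambda(S\setminus T)$ subject to $\omega(T)\le\Omega$.

**Problem 3 (Resilient placement).** Minimize $\max_{\omega(T)\le\Omega}\Lambda(S\setminus T)$ subject to $h(S)\le H$.

## III. The Minimum Cut Theorem

### A. The Nearest Minimum Cut

Fix a horizon $K\ge1$. The *time-expanded graph* has a vertex $(j,t)$, carrying the value $x_j[t]$, for each node $j$ and each $0\le t\le K$. The set $R$ of *sources* consists of the vertices with $t=0$ or $j\in\mathcal I$. Every other vertex $(i,t)$ has the *parents* $(j,t-1)$, $j\in N_i$, and is identified with its *equation* $x_i[t]=F_i(x_{N_i}[t-1])$.

All values are $C^1$ functions of $x_R$. By Assumption 2, $x_R$ has a density, which is positive if the densities in that assumption are positive.

Let $O$ be any set of observed vertices. A set $Z$ *shields* a vertex $a$ if it meets every path from $R$ to $a$. In that case $x_a$ is a function of $x_Z$. A *cut* for $O$ is a set that shields all of $O$. By Menger's theorem, the least size $\nu(O)$ of a cut equals the largest number of disjoint paths from $R$ to $O$.

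For a vertex set $U$ disjoint from $O$, let $E(U)$ be the set of equations in which a vertex of $U$ occurs, either as a parent or as the left side. Define

$$\phi(U)=|E(U)|-|U|,\qquad Z(U)=(R\cup E(U))\setminus U .$$

On a path from $R$ to $O$, the first vertex outside $U$ lies in $Z(U)$. Hence $Z(U)$ is a cut, and its size is $|R|+\phi(U)$. If $Z$ is a minimum cut and $U$ is the set of vertices that it does not shield, then $Z(U)\subseteq Z$, so $Z(U)=Z$.

The function $\phi$ is submodular, so the union $U^*$ of its minimizers is a minimizer. We call $Z^*=Z(U^*)$ the *nearest minimum cut*, since every other minimum cut shields it.

Let $P$ be the complement of $U^*$, and let $W=P\setminus Z^*$. Then $W$ is the set of equations outside $E(U^*)$. These equations compute $x_P$ from $x_{Z^*}$. In particular, they define a $C^1$ map $\Phi$ with $x_O=\Phi(x_{Z^*})$. Since $U^*$ is the largest minimizer,

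$$|E(U)\cap W|\ge|U|+1\quad\text{for every nonempty }U\subseteq P\setminus O. \tag{3}$$

**Definition 3.** The network is *decodable from $O$* if, for a.e. $x_R$, the vector $x_{Z^*}$ is the only real solution $z$ of $\Phi(z)=x_O$, and the differential of $\Phi$ at $x_{Z^*}$ is injective.

A decodable network has a Borel decoder $x_O\mapsto x_P$ that depends only on the functions $F_i$.

### B. What the Measurements Determine

We will use the following result to prove that a value is not determined.

**Lemma 1.** Let $Z$ be a cut for $O$. Suppose that two source vectors give the same $x_Z$ and different $x_a$, and that $x_R\mapsto x_Z$ has surjective differential at both. Then, for all dynamics sufficiently close in $C^1$ on compact sets and all positive densities, $x_O$ does not determine $x_a$.

*Proof.* The hypothesis persists under small perturbations by the implicit function theorem. If $x_O$ determined $x_a$, then $x_a=\psi(x_Z)$ for some $\psi$ and a.e. $x_R$. Near each of the two source vectors, $x_Z$ is part of a coordinate system. By Fubini's theorem, $\psi$ would then be close to both values of $x_a$ a.e. near the common value of $x_Z$. This is impossible. ∎

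The first main result is as follows.

**Theorem 1.** Suppose that Assumptions 1–2 hold and $d\ge2K+1$. For a.e. $\theta$, the following hold for every vertex set $O$.

(a) The network is decodable from $O$. Hence $x_O$ and $x_{Z^*}$ determine each other, and $x_O$ determines every value shielded by $Z^*$.

(b) The conditional law of $x_a$ given $x_O$ is a.s. discrete if $\nu(O\cup\{a\})=\nu(O)$, and a.s. has a density otherwise.

Conversely, suppose that $d\ge4K$ and the densities are positive. Then, for each $O$, there is a nonempty open set of $\theta$ on which $x_O$ determines no value that $Z^*$ does not shield.

*Proof. Step 1: coordinates that fix the trajectory.* Call an array of values *nonrepeating* if distinct vertices of the same node carry distinct values. Put $e_{ij}[t]=g_{ij}(x_j[t])$ for $0\le t\le K$. The trajectory is a $C^1$ function of $(x_R,e)$, and $x[t]$ does not depend on $e[t{:}K]$.

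For a nonrepeating trajectory, write

$$g_{ij}=p_{ij}+\pi_jq_{ij},\qquad \pi_j(\xi)=\prod_{t=0}^K(\xi-x_j[t]).$$

Here $p_{ij}$ is the Lagrange interpolant of the values $e_{ij}[t]$, and $q_{ij}$ has $d-K\ge K+1$ free coefficients. Thus $(x_R,e,q)$ are $C^1$ coordinates on the set of pairs $(x_R,\theta)$ with a nonrepeating trajectory. Varying $q$ leaves the trajectory unchanged.

This set has full measure, by induction on time. Suppose that a.e. trajectory is nonrepeating up to time $t$, and use the analogous coordinates with interpolation at the times $0,\dots,t$. For $i\in\mathcal I$, the value $x_i[t+1]$ is a free coordinate. For $i\in\mathcal J$, it contains the free additive term $e_{ii}[t]$, which does not affect $x[0{:}t]$. A repetition at time $t+1$ therefore has measure zero.

The same induction applies to $P$, with $Z^*$ as its set of sources. Hence a.e. pair $(z,\theta)$ generates a nonrepeating array on $P$.

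*Step 2: ranks.* Fix $(x_R,e)$ and a vertex set $Y$. Since $\pi_j$ has simple roots, varying $q$ gives arbitrary values to the partial derivatives of the $F_i$ on all edges of the time-expanded graph. Set them to one on $\nu(Y)$ disjoint paths and to zero elsewhere. Then $\partial x_Y/\partial x_R$ has rank at least $\nu(Y)$. Its rank is never larger, because the map factors through a cut. Its minors are polynomials in $q$, so its rank is $\nu(Y)$ for a.e. $(x_R,\theta)$.

Taking $Y=O$ shows that the differential of $\Phi$ at $x_{Z^*}$ is injective a.e. Now let $O'\subseteq O$ be the end points of $\nu(O)$ disjoint paths, and fix a typical $\theta$. The map $z\mapsto\Phi(z)_{O'}$ acts between spaces of equal dimension. It sends the null set of $z$ that generate repetitions to a null set. Since $x_R\mapsto x_{O'}$ has surjective differential a.e., $x_{O'}$ avoids this null set for a.e. $x_R$. It therefore suffices to exclude *nonrepeating* alternative solutions.

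*Step 3: no accidental identities.* We claim that, for a.e. $(x_R,e)$,

$$F_i\big((x_j[t_j])_{j\in N_i}\big)\ne x_i[t] \tag{4}$$

for every equation $(i,t)$ and all times $t_j$ that are not all equal to $t-1$.

The left side is $f_i((x_j[t_j])_j)+\sum_je_{ij}[t_j]$, and the right side is $f_i(x_{N_i}[t-1])+\sum_je_{ij}[t-1]$. Let $\tau$ be the largest of $t-1$ and the $t_j$. For some $j$, exactly one of $t_j$ and $t-1$ equals $\tau$. The difference of the two sides then contains $\pm e_{ij}[\tau]$, and its other terms do not depend on this coordinate. This proves the claim.

*Step 4: counting.* Fix $(x_R,e)$ satisfying (4). Let $x'\ne x_P$ be a nonrepeating array on $P$ that satisfies the equations in $W$ and agrees with $x$ on $O$. Let $U$ be the set where $x'$ differs from $x$.

Call $(j,t)\in P$ *old* if $x'_j[t]\in\{x_j[0],\dots,x_j[K]\}$, and *new* otherwise. The *pattern* of $x'$ specifies the old vertices and their values. There are finitely many patterns, and the pattern determines $U$. Fix one.

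Split $E(U)\cap W$ into the set $E_1$ of equations with a new parent and the remaining set $E_0$. An equation in $E_0\setminus U$ would violate (4), so $E_0\subseteq U$. The values of $x'$ on $E_0$ are fixed by the pattern and $(x_R,e)$. The remaining unknowns are the new values outside $E_0$. By (3), their number is at most

$$|U|-|E_0|\le|E_1|-1 .$$

Restrict these unknowns to the open set where the new values are indeed new and are distinct within each node. If $(i,t)\in E_1$ has the new parent $(j,t-1)$, then it is the only equation containing $q_{ij}(x'_j[t-1])$. The coefficient $\pi_j(x'_j[t-1])$ is nonzero, and $q_{ij}$ can take arbitrary values at the new values of node $j$. Hence the equations in $E_1$ have surjective differential with respect to $q$.

Their solutions, in the unknowns and $q$ jointly, form a $C^1$ manifold of dimension less than that of $q$. Its projection to $q$ is null. Fubini's theorem now gives (a).

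*Step 5: proof of (b).* Suppose that $\nu(O\cup\{a\})=\nu(O)$, and let $Y$ be a minimum cut for $O\cup\{a\}$. By Step 2, $x_Y\mapsto x_O$ a.s. has injective differential at the true point. Thus $x_Y$ is one of the countably many isolated points of its fiber, and $x_a$ is a function of $x_Y$.

Otherwise $\nu(Z^*\cup\{a\})=|Z^*|+1$, since a cut for $Z^*\cup\{a\}$ is also a cut for $O\cup\{a\}$. By Step 2, $(x_{Z^*},x_a)$ has a density, and the claim follows from (a).

*Step 6: the converse.* Choose two arrays $x$ and $x'$ that agree on the shielded vertices and whose entries are otherwise all distinct. Prescribe the values $g_{ij}(x_j[t])$, $t<K$, so that $x$ is a trajectory.

An equation with no unshielded parent is the same for both arrays. Every other equation for $x'$ contains a value $g_{ij}(x'_j[t-1])$ that occurs nowhere else, so we can make $x'$ a trajectory as well.

Each $g_{ij}$ is prescribed at no more than $2K$ points. By Hermite interpolation, its derivatives there are still free. Since $\nu(Z^*)=|Z^*|$, the argument of Step 2 shows that a.e. choice of these derivatives makes $\partial x_{Z^*}/\partial x_R$ surjective along both trajectories. Lemma 1 completes the proof. ∎

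## IV. Exact Recovery with a Fixed Placement

We now take $O=S\times\{0,\dots,K\}$. The second main result is as follows.

**Theorem 2.** Suppose that Assumptions 1–2 hold, together with one of the following:

(i) $d\ge2n+1$, in which case let $\ell=n$;

(ii) $d\ge 2$ is a prime power and the $f_i$, $i\in\mathcal J$, are polynomials of degree at most $d$, in which case let $\ell=n^2+2n$.

Then, for a.e. $\theta$ and every admissible $S$, there is a Borel map that, for every $k\ge\ell$, a.s. recovers

$$x_j[t],\qquad 1\le j\le n,\quad k-\ell\le t\le k-\lambda_j(S),$$

from $y[k-\ell{:}k]$. The map depends neither on $k$ nor on the densities.

Conversely, let $f$ be any $C^1$ network, let $d\ge2$ and $K\ge n$, and suppose that the densities are positive. For each $S$ there is a nonempty open set of $\theta$ on which the following holds. If $S$ is not admissible, $y[0{:}K]$ does not determine $x[0]$. If $S$ is admissible, $y[0{:}K]$ determines no $x_i[t]$ with $i\in\mathcal I$ and $K-\lambda_i(S)<t\le K$.

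**Example 1.** Let node 1 be the input. Take the edges $1\to2$, $1\to3$ and $3\to4$, with self-loops at 2, 3 and 4. The placement $S=\{2,4\}$ is admissible, with $L=1$, $L_1=3$ and $\Lambda=2$. For a.e. quadratic network, $x[k-2]$ is therefore known exactly at every large time $k$. The value $x_1[k-1]$ affects only the measurement $x_2[k]$, so it is known only up to a choice between two roots, although a sensor is at distance one.

### A. Locating the Cut

Form a bipartite graph with left side $\bar S$ and right side $\mathcal J$. Join $j$ to $i$ if $j\in N_i$, with cost $c(j,i)=1$ for $j\ne i$ and $c(j,j)=0$.

Given a matching that covers $\bar S$, following it from the inputs traces a linking of no greater cost. Conversely, a shortest linking gives such a matching, once its unused nodes in $\bar S$ are matched to themselves. Hence $L(S)$ is the least cost of covering $\bar S$. Likewise, for $j\in\bar S$, $L_j(S)$ is the least cost when the left vertex $j$ is duplicated. By Hall's theorem, $S$ is admissible if and only if every $L_j(S)$ is finite.

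Let $S$ be admissible, and let $M$ be an optimal matching. Direct all edges from left to right, and add the reversed edges of $M$ with negated costs. By the augmenting path theorem, $\lambda_j$ is the distance from $j$ to the set of unmatched right vertices. Let $\mu_i$ be the corresponding distance from the right vertex $i$. Then $\mu_i=0$ if $i$ is unmatched, and

$$\mu_i\ge0,\qquad\lambda_j\le c(j,i)+\mu_i\ \text{ on every edge, with equality on }M. \tag{5}$$

The first inequality holds because a negative path would improve $M$. Call an edge *tight* if equality holds in the second. Then

$$\text{the tight edges from any nonempty }D\subseteq\bar S\text{ reach at least }|D|+1\text{ right vertices}. \tag{6}$$

Indeed, they reach $M(D)$, and they reach the first right vertex outside $M(D)$ on a shortest path from a node of $D$.

**Lemma 2.** If $S$ is admissible and $K\ge n$, then

$$P=\{(j,t):t\le K-\lambda_j\},\qquad W=\{(i,t):i\in\mathcal J,\ 1\le t\le K-\mu_i\}.$$

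*Proof.* Let $U_0=\{(j,t):t>K-\lambda_j\}$. By (5), every equation $(i,t)\in E(U_0)$ has $t>K-\mu_i$. Conversely, any such equation has $\mu_i>0$, so $i=M(j)$ for some $j$, and the equation contains $(j,t-c(j,i))\in U_0$. This identifies $E(U_0)$ and matches it injectively into $U_0$.

Consequently $\phi(U_0)\le\phi(U_0\cap U^*)$. Submodularity gives $\phi(U_0\cup U^*)\le\phi(U^*)$, so $U_0\subseteq U^*$.

Let $D_t=\{j:(j,t)\in U^*\}$. For $t<K$, the set $E(U^*)$ contains $\Gamma(D_t)\times\{t+1\}$. If $D_0,\dots,D_{K-1}$ were all nonempty, then (2) would give $\phi(U^*)\ge K-|\bar S|>0=\phi(\emptyset)$. So some $D_{t_0}$ is empty. The part of $U^*$ before time $t_0$ shares no equation with the rest, and by (2) it has positive $\phi$ unless it is empty. Hence $D_0=\emptyset$.

Thus every $(j,t)\in U=U^*\setminus U_0$ has $1\le t\le K-\lambda_j$. For each tight edge $(j,i)$, this vertex occurs in the equation $(i,t+c(j,i))$, which lies outside $E(U_0)$. The edges of $M$ give $|U|$ distinct such equations. If $U\ne\emptyset$, then (6) gives one more, so $\phi(U^*)>\phi(U_0)$. Therefore $U^*=U_0$. ∎

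We will also use the following observation.

**Lemma 3.** Suppose that each nonzero entry of a matrix is either $-1$, or a constant plus an indeterminate that occurs nowhere else. Suppose that the entries $-1$ lie in distinct rows and columns. If the nonzero entries contain a matching that covers the columns, then some minor using all the columns is a nonzero polynomial, of degree at most one in each indeterminate.

*Proof.* Translate the indeterminates to remove the added constants, and keep the matched rows. A perfect matching is determined by its indeterminate entries, so no terms of the determinant cancel. ∎

**Lemma 4.** If $S$ is admissible and $K\ge n$, then some real linear network $F_i=\sum_{j\in N_i}B_{ij}x_j$ maps $x_R$ onto $x_{Z^*}$.

*Proof.* Any $x_{Z^*}$ gives $x_P$, and it remains to solve the equations in $E(U^*)$. We solve them for the vertices matched to them in the proof of Lemma 2.

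Give the vertex $(j,t)$ the level $t+\lambda_j$, and the equation $(i,t)$ the level $t+\mu_i$. By (5), matched pairs have equal levels, and no equation contains an unknown of higher level. The system is therefore block triangular. Each diagonal block has a perfect matching and at most one equation and one unknown per node, so it contains each $B_{ij}$ at most once. By Lemma 3, all the blocks are nonsingular for generic $B$. ∎

### B. Recovery and the Optimal Filter

The interpolation argument of Theorem 1 is not available in low degree. It is replaced by the following result, whose proof is in the appendix.

**Lemma 5.** Under condition (ii) of Theorem 2, let $S$ be admissible and $K=n^2+2n$. Then the network is decodable from $O$ for a.e. $\theta$.

*Proof of Theorem 2.* Theorem 1 in case (i), and Lemma 5 in case (ii), give decodability for $K=\ell$. Lemma 2 identifies the recovered values. To use the same decoder on every window, it suffices to show that every $x[t]$ has a density.

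For fixed $x$, the determinant of $\partial F_{\mathcal J}/\partial x_{\mathcal J}$ is a nonzero polynomial in the linear coefficients of the $g_{ii}$. Hence, for a.e. $\theta$, $F_{\mathcal J}$ has surjective differential a.e. If $x[t]$ has a density, then so does $x_{\mathcal J}[t+1]$. Since $x_{\mathcal I}[t+1]$ has a conditional density given $x[t]$, the vector $x[t+1]$ has a density.

For the converse, suppose that a linear network $B$ maps $x_R$ onto $x_Z$ for some cut $Z$. Let $a\notin Z$ be a source, and consider

$$\tilde F_i(x)=\sum_{j\in N_i}B_{ij}x_j(1-x_j).$$

The zero source vector and the unit vector at $a$ both give $x_Z=0$. The two Jacobians of $x_Z$ differ only in the sign of column $a$, so both are surjective. Thus Lemma 1 applies to $\tilde F$.

For small $\epsilon>0$, choose $\theta$ so that

$$F_i(x)=f_i(x)-f_i(0)-\nabla f_i(0)x+\epsilon\tilde F_i(x/\epsilon).$$

The rescaled network $F(\epsilon x)/\epsilon$ tends to $\tilde F$ in $C^1$ on compact sets. Hence, on a nonempty open set of $\theta$, no source outside $Z$ is determined.

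If $S$ is admissible, take $Z=Z^*$ and apply Lemmas 2 and 4.

Otherwise, let $D$ be a minimal set violating (2). There is an injection $m:\Gamma(D)\to D$ with $m(i)\in N_i$. This is immediate if $|D|=1$. If $|D|>1$, minimality gives $|\Gamma(D)|=|D|$, and Hall's theorem applies. Set $B_{i,m(i)}=1$ and all other weights to zero, and let $U=D\times\{0,\dots,K\}$. The equations in $E(U)$ are $x_i[t]=x_{m(i)}[t-1]$ for $i\in\Gamma(D)$. They can be solved backward in time for any values outside $U$. So $B$ maps $x_R$ onto $x_{Z(U)}$, and the sources $D\times\{0\}$ lie outside $Z(U)$. ∎

Let $\zeta$ be the distance from $\mathcal I$ to $S$. When $x[k]$ has finite second moments, define the filtering and prediction error covariances

$$\Sigma_k=\mathbb E\,\mathrm{Cov}(x[k]\mid y[0{:}k]),\qquad\Pi_k(m)=\mathbb E\,\mathrm{Cov}(x[k]\mid x[k-m]).$$

**Corollary 1.** Under Assumptions 1–2 and (i) or (ii), the following hold for a.e. $\theta$, every admissible $S$ and every $k\ge\ell$. The conditional law of $x[k]$ given $y[0{:}k]$ is a function of $y[k-\ell{:}k]$ that depends neither on $k$ nor on the law of $x[0]$. If $x[k]$ has finite second moments, then

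$$\Pi_k(\zeta)\preceq\Sigma_k\preceq\Pi_k(\Lambda(S)). \tag{7}$$

*Proof.* The window $y[k-\ell{:}k]$ determines $x[k-\ell]$, so the first claim follows from the Markov property. The window also determines the input states from time $k-\ell$ to time $k-\Lambda$, and hence $x[k-\Lambda]$. This gives the upper bound. Finally, $y[0{:}k]$ is a function of $x[0{:}k-\zeta]$, and the Markov property gives the lower bound. ∎

**Remark 1.** With one input, $\Lambda=\zeta$ for an admissible $S$ exactly when the input has a sensor, or two paths of length $\zeta$ lead from the input to sensors and share only the input. In that case (7) gives $\Sigma_k=\Pi_k(\zeta)$. For a linear system $x[k+1]=Ax[k]+bw[k]$ with input variance $\sigma_w^2$, the quantity $\Pi_k(\zeta)$ is the expression $\sigma_w^2\sum_{m<\zeta}A^mbb^T(A^T)^m$ of [1, Theorem 1].

## V. Solving the Placement, Attack and Resilient Placement Problems

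### A. A Cheapest Admissible Placement

**Theorem 3.** Under Assumption 1 and for any number of inputs, the following algorithm finds a minimum-cost admissible placement in polynomial time. Start with sensors at all nodes. Visit the nodes in order of nonincreasing cost, and remove a sensor whenever the placement stays admissible.

*Proof.* We use the theorem of Edmonds and Rota [19, Sec. 11.1]. For an integer-valued nondecreasing submodular function $\rho$, the sets whose nonempty subsets $D$ all satisfy $|D|\le\rho(D)$ are the independent sets of a matroid. Take $\rho(D)=|\Gamma(D)|-1$, which gives a hypergraphic matroid [20]. Its independent sets are the complements of the admissible placements. The algorithm is the greedy algorithm for a maximum-weight independent set. Each admissibility test requires at most $n$ bipartite matchings. ∎

Skipping the nodes of a prescribed set gives a cheapest admissible placement containing that set.

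### B. Optimizing the Lag

Part (a) of the next lemma is an instance of Shapley's complementarity in assignment problems [21].

**Lemma 6.** Let $Q\subseteq S$ and $L(Q)<\infty$.

(a) $\lambda_j(S)\le\lambda_j(Q)$ for all $j$.

(b) $L(S)=L(Q)$ if and only if $L(Q\cup\{s\})=L(Q)$ for all $s\in S$. In that case $\lambda_j(S)=\min_{s\in S}\lambda_j(Q\cup\{s\})$.

*Proof.* The claims about $\lambda_j$ are trivial for $j\in S$, so let $j\notin S$. Put all the nodes on the left of the bipartite graph. Represent each sensor by an extra right vertex, joined to its node at cost zero. This leaves the optimal costs unchanged.

For (a), we may assume $L_j(Q)<\infty$. Take optimal matchings for $L_j(Q)$ and $L(S)$, and exchange their edges along the alternating path that starts at the duplicate of $j$. This path enters right vertices only through the first matching, so it avoids the sensors in $S\setminus Q$. Hence $L(Q)+L_j(S)\le L_j(Q)+L(S)$.

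For (b), fix an optimal matching for $Q$. An improving alternating path or cycle contains at most one unmatched right vertex, and so does a cheapest augmenting path. Each therefore uses at most one sensor outside $Q$. ∎

**Theorem 4.** Under Assumption 1, Problems 1 and 2 can be solved in time $n^{O(r)}$ times a polynomial in the input size. Within the same time, one can find a placement of cost $O(r\log n)H$ whose lag after the worst attack is at most the optimal value of Problem 3.

*Proof.* For Problem 1, let $S$ be optimal with finite lag, and let $Q$ be the end points of a shortest linking. For each input $i$, add to $Q$ a sensor that attains the minimum for $\lambda_i$ in Lemma 6(b). By Lemma 6(a), a cheapest admissible superset of the resulting set is optimal. It therefore suffices to try all sets of at most $2r$ nodes.

For the other problems, fix $m\in\{0,\dots,n\}$. Put $m_j=m$ for $j\in\mathcal I$ and $m_j=n$ otherwise. Then $\Lambda(S)>m$ if and only if $L(S)=\infty$ or $\lambda_j(S)>m_j$ for some $j$. Let $\mathcal C_m$ consist of the following $O(n^{r+1})$ sets:

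- for each set of fewer than $r$ nodes, the set of nodes that it separates from $\mathcal I$;
- for each $j$ and each $Q$ with $|Q|=r$, $L(Q)<\infty$ and $\lambda_j(Q)>m_j$, the set
$$\{s:L(Q\cup\{s\})=L(Q),\ \lambda_j(Q\cup\{s\})>m_j\}.$$

By Menger's theorem and Lemma 6, $\Lambda(S)>m$ if and only if $S\subseteq C$ for some $C\in\mathcal C_m$. Hence an attack can force a lag above $m$ if and only if $\omega(S\setminus C)\le\Omega$ for some $C\in\mathcal C_m$. This solves Problem 2.

Similarly, $S$ keeps the lag at most $m$ under all attacks if and only if

$$\omega(S\setminus C)\ge\Omega+1\quad\text{for all }C\in\mathcal C_m.$$

A 0–1 covering program with nonnegative data and $N$ constraints can be approximated within a factor $O(\log N)$ in polynomial time [22]. Here that factor is some $\alpha=O(r\log n)$. Return the solution for the least $m$ at which the computed cost is at most $\alpha H$. If there is no such $m$, the optimal value is infinite. ∎

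## VI. Noisy Sensor Measurement Case

Now let $y[k]=x_S[k]+\sigma v[k]$, where the $v[k]$ are i.i.d. and independent of the states. Denote the corresponding filtering error covariance by $\Sigma_k^\sigma$. On a window $[k-\ell,k]$, let $\hat z$ minimize

$$\|y[k-\ell{:}k]-\Phi(z)\|^2+\sigma^2\|z\|^2,$$

and let $\hat x_P$ be the array generated by $\hat z$.

**Theorem 5.** Under Assumptions 1–2 and (i) or (ii), the following hold for a.e. $\theta$ and every admissible $S$. Almost surely, $\|\hat x_P-x_P\|\le C\sigma$ for all $\sigma>0$, where the finite random constant $C$ depends only on the network and on the states and the $v[t]$ in the window. If the state process is also stationary with finite second moments, then

$$\lim_{\sigma\to0}\ \sup_{k\ge\ell}\ |\mathrm{trace}(\Sigma_k^\sigma)-\mathrm{trace}(\Sigma_k)|=0 .$$

*Proof.* Let $z$ be the true value, and let $\rho^2=\|z\|^2+\|v[k-\ell{:}k]\|^2$. Comparing the objective at $\hat z$ and at $z$ gives $\|\hat z\|\le\rho$ and $\|\Phi(\hat z)-\Phi(z)\|\le2\sigma\rho$. By decodability and compactness, there is $c>0$ such that $\|\Phi(z')-\Phi(z)\|\ge c\|z'-z\|$ whenever $\|z'\|\le\rho$. The map $z\mapsto x_P$ is Lipschitz on that ball, which proves the first claim.

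For the second claim, independence of $v$ gives $\Sigma_k^\sigma\succeq\Sigma_k$. By Corollary 1, the noiseless conditional mean is a fixed square-integrable function of the window. Approximate it in $L^2$ by a bounded continuous function, and apply that function to the noisy window. Dominated convergence gives the matching upper bound as $\sigma\to0$. The bound is uniform in $k$ by stationarity. ∎

## VII. Conclusion

We considered nonlinear networks with any number of stochastic inputs and generic edge functions. For perturbations of sufficiently high degree, perfect measurements are equivalent to the states on the nearest minimum cut. This leads to an exact condition for recovering the trajectory, an exact lag, and a filter with finite memory. These three conclusions also hold for generic quadratic networks, and a cheapest placement that achieves them can be found greedily.

The results hold almost surely and for almost every $\theta$, so they do not certify a particular model. The algorithms optimize cost and lag, and the lag controls the error covariance only through (7). Efficient evaluation of the decoder, and low degrees that are not prime powers, remain open.

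## Appendix

### Proof of Lemma 5

We first construct a network in positive characteristic for which zero measurements force the zero trajectory. We then transfer this property to real networks by means of one integer polynomial.

Let $\Bbbk$ be the algebraic closure of $\mathbb F_d(A,B)$, where the $A_{ij}$ and $B_{ij}$, for $i\in\mathcal J$ and $j\in N_i$, are indeterminates. The map $\xi\mapsto\xi^d$ is an $\mathbb F_d$-linear automorphism of $\Bbbk$. Consider

$$F^0_i(x)=\sum_{j\in N_i}\big(A_{ij}x_j^d+B_{ij}x_j\big).$$

For $K\ge n$, let $\mathcal K_K$ be the set of $\Bbbk$-valued arrays on $P$ that vanish on $O$ and satisfy the equations in $W$. Define $\mathcal K_K^{\rm top}$ and $\mathcal K_K^{\rm lin}$ in the same way after deleting the $B$ terms and the $A$ terms, respectively. Steps 1–4 show that all three sets equal $\{0\}$ for $K=n^2+2n$.

We use the following *substitution rule*. Take a nonzero polynomial over $\overline{\mathbb F}_d$ of degree at most one in each variable. It stays nonzero when its variables are replaced by distinct elements of the form $A_{ij}^{d^{-m}}$ or $B_{ij}^{d^{-m}}$. Indeed, distinct sets of powers of $d$ have distinct sums, so distinct monomials remain distinct.

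*Step 1: the top-degree system.* For $x\in\mathcal K_K^{\rm top}$, put $z_j[t]=x_j[t]^{d^{-t}}$. The equations become

$$z_i[t]=\sum_{j\in N_i}A_{ij}^{d^{-t}}z_j[t-1].$$

This is a linear system with different coefficients at different times. By (3), Hall's theorem, Lemma 3 and the substitution rule, it has full column rank. Hence $\mathcal K_K^{\rm top}=\{0\}$ for all $K\ge n$.

Give the variable $x_j[t]$ the weight $d^t$. The top-degree equation at time $t$ is the part of weight $d^t$ of the full equation, whose other terms have lower weight. By the Nullstellensatz, these parts generate all monomials of large weight, so $\mathcal K_K$ is finite. Bézout's inequality gives $|\mathcal K_n|\le d^{n(n+1)}$. Thus the $\mathbb F_d$-vector space $\mathcal K_n$ has dimension at most $n(n+1)$. The same bound holds trivially for the $\Bbbk$-vector space $\mathcal K_n^{\rm lin}$.

*Step 2: a solution is determined by its values at time zero.* Suppose that $x\ne0$ belongs to $\mathcal K_K$ or $\mathcal K_K^{\rm lin}$ and that $x[0]=0$. Let $D\subseteq\bar S$ be the set of nodes that take a nonzero value. Let $\xi_j$ be the first nonzero value of node $j\in D$, taken at a time $\tau_j\in[1,K-\lambda_j]$.

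If $(j,i)$ is tight and $j\in D$, then by Lemma 2 the equation $(i,\tau_j+c(j,i))$ lies in $W$. It contains a nonzero value. Consider the earliest equation of node $i$ that contains a nonzero value. All its nonzero values are first values, since otherwise an earlier equation of node $i$ would contain one. At least one of them belongs to a parent, since otherwise the equation would read $\xi_i=0$.

This equation therefore expresses one coefficient $B_{ij'}$ rationally in terms of $\xi$ and the other coefficients of row $i$. By (6), this happens in at least $|D|+1$ rows. So $|D|+1$ of the indeterminates lie in the field generated by the remaining indeterminates and the $|D|$ elements $\xi_j$. This contradicts algebraic independence.

*Step 3: passage to infinite trajectories.* By Step 2, the restriction map $\mathcal K_{K+1}\to\mathcal K_K$ is injective. If it is surjective for some $K$, then it is surjective for $K+1$. To see this, take $x\in\mathcal K_{K+1}$, delete its values at time zero and shift time by one. The result lies in $\mathcal K_K$. Extend it by one step and restore $x[0]$, which extends $x$ to an element of $\mathcal K_{K+2}$.

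The dimensions thus decrease strictly until they become constant, and they are constant from $K=n+n(n+1)$ on. For this $K$, the space $\mathcal K_K$ is isomorphic to the space $\mathcal K_\infty$ of infinite trajectories that vanish on $S$. That space is finite-dimensional and invariant under the time shift. The same statements hold for $\mathcal K^{\rm lin}$.

*Step 4: there are no nonzero infinite trajectories.* If $\mathcal K_\infty^{\rm lin}\ne\{0\}$, then the shift has an eigenvector $x[t]=\beta^t\xi$. Let $D$ be the support of $\xi$, and normalize one entry of $\xi$ to 1. The equations $\beta\xi_i=\sum_jB_{ij}\xi_j$ for $i\in\Gamma(D)$ express at least $|D|+1$ indeterminates through the others and $|D|$ further elements. This is the same contradiction as in Step 2.

Suppose that $\mathcal K_\infty\ne\{0\}$. A minimal nonzero shift-invariant subspace is a simple module over $\mathbb F_d[\text{shift}]$. It is therefore isomorphic to a finite field $\mathbb F_{d^\kappa}$, with the shift acting as multiplication by some $\beta\in\mathbb F_{d^\kappa}$. Let $x^u$ be the trajectory corresponding to $u\in\mathbb F_{d^\kappa}$.

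The maps $u\mapsto u^{d^m}$, $0\le m<\kappa$, form a $\Bbbk$-basis of the $\mathbb F_d$-linear maps from $\mathbb F_{d^\kappa}$ to $\Bbbk$. Hence

$$x^u[0]=\sum_{m=0}^{\kappa-1}\xi_mu^{d^m},$$

where the vectors $\xi_m$ vanish on $S$ and are not all zero. Extend them periodically in $m$. Since $x^u[1]=x^{\beta u}[0]$, comparing coefficients in the equations at time one gives

$$\beta^{d^m}\xi_{m,i}=\sum_{j\in N_i}\big(A_{ij}\xi_{m-1,j}^d+B_{ij}\xi_{m,j}\big).$$

With $\eta_{m,j}=\xi_{m,j}^{d^{-m}}$, this becomes

$$\beta\eta_{m,i}=\sum_{j\in N_i}\big(A_{ij}^{d^{-m}}\eta_{m-1,j}+B_{ij}^{d^{-m}}\eta_{m,j}\big),\qquad i\in\mathcal J. \tag{8}$$

Take $N\ge\max(n,\kappa)$, and regard (8) for $1\le m\le N$ as a linear system in the entries of $\eta_0,\dots,\eta_N$ on $\bar S$. We check Hall's condition for a set of unknowns with node sets $D_0,\dots,D_N$.

- If all the $D_m$ are nonempty, use the equations $\Gamma(D_m)\times\{m+1\}$ for $m<N$. By (2), there are at least $N+\sum_{m<N}|D_m|\ge\sum_m|D_m|$ of them.
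- If $D_{m_0}$ is empty, use $\Gamma(D_m)\times\{m+1\}$ for $m<m_0$ and $\Gamma(D_m)\times\{m\}$ for $m>m_0$. These sets are disjoint and have at least $\sum_m|D_m|$ elements in total.

By Assumption 1, $\beta$ occurs only in entries that also contain some $B_{ii}^{d^{-m}}$. Since $\beta\in\overline{\mathbb F}_d$, Lemma 3 and the substitution rule show that (8) has full column rank. So all the $\xi_m$ vanish, which is a contradiction.

*Step 5: an integer certificate.* Fix $K=n^2+2n$. Let $F$ be any polynomial network of degree at most $d$ on $\mathcal G$, over any field, and let $z$ be an array on $Z^*$. Introduce variables $\xi_a$ of weight $d^t$ for $a=(j,t)\in Z^*$, and a variable $u$ of weight one.

For $b=(s,t)\in O$, the polynomial $\Phi_b(z+\xi)-\Phi_b(z)$ has no constant term and has weighted degree at most $d^t$. Homogenize it to weight $d^t$ using $u$. These homogenized polynomials generate an ideal $\mathfrak a$, which is contained in the ideal $\mathfrak m$ generated by the $\xi_a$.

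Take $F=F^0$ and $z=0$. Every common zero of $\mathfrak a$ has $\xi=0$. This follows from $\mathcal K_K^{\rm top}=\{0\}$ when $u=0$, and from $\mathcal K_K=\{0\}$ when $u\ne0$. At a point $(0,u)$ with $u\ne0$, the differentials of the generators with respect to $\xi$ have full rank, because $\mathcal K_K^{\rm lin}=\{0\}$. By Nakayama's lemma, $\mathfrak a=\mathfrak m$ locally at that point.

The finitely generated graded module $\mathfrak m/\mathfrak a$ is therefore supported only at the origin, so it vanishes in all large weights. Fix such a weight $N'\ge d^K$. The equality of $\mathfrak a$ and $\mathfrak m$ in weight $N'$ says that a certain matrix has full row rank. The entries of this matrix are integer polynomials in $z$ and the coefficients of $F$. Choose a maximal minor $\Delta(F,z)$ with $\Delta(F^0,0)\ne0$.

Now suppose that $\Delta(F,z)\ne0$ for real $F$ and $z$. Then $\xi_au^{N'-d^t}\in\mathfrak a$ for every $a=(j,t)\in Z^*$. Setting $u=1$ expresses each $\xi_a$ as a polynomial combination of the differences $\Phi_b(z+\xi)-\Phi_b(z)$. Hence $z$ is the only preimage of $\Phi(z)$. Differentiating these identities at $\xi=0$ shows that the differential of $\Phi$ at $z$ is injective.

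*Step 6: real networks.* Write $G_\theta$ for the network $\big(\sum_jg_{ij}(x_j)\big)_{i\in\mathcal J}$. The network $F^0$ has this form. So $\Delta(G_\theta,0)$ is a nonzero integer polynomial in $\theta$, and it is nonzero at some real $\theta$.

By translating $\theta$, we may assume that the $f_i$, $i\in\mathcal J$, have no constant or linear terms. Then $f^\epsilon(x)=f(\epsilon x)/\epsilon$ tends to zero coefficientwise as $\epsilon\to0$. For some $\epsilon>0$, the polynomial $\Delta(f^\epsilon+G_\theta,z)$ in $(\theta,z)$ is therefore nonzero. Rescaling the states by $\epsilon$ carries the family $f^\epsilon+G_\theta$ to the family $f+G_\theta$, through an invertible linear change of $\theta$. Thus uniqueness and injectivity of the differential hold for a.e. $(\theta,z)$ in the original family.

Finally, Lemma 4 shows that $x_R\mapsto x_{Z^*}$ has surjective differential at $x_R=0$ for some $\theta$. The Jacobian is polynomial in $(x_R,\theta)$, so it is surjective for a.e. $(x_R,\theta)$. Hence, for a.e. $\theta$ and a.e. $x_R$, the vector $x_{Z^*}$ avoids the exceptional null set of $z$. ∎
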